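# On continuity in Benson's scalarization for multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Benson's problem replaces a reference point by a nondominated outcome that is no worse in any objective. We ask when such a replacement can be made continuously, by any method, as the reference point ranges over the upper image. Assuming only that the upper image is closed and that Benson's problem is bounded at each of its points, we give a necessary and sufficient condition. For at most three objectives, it says that the nondominated set is closed and its nonempty lower sections are contractible. A convex example shows that this description fails for four objectives. Under the same assumptions, we characterize the continuity of the optimal values of Benson's problem and of the hybrid problem.

**Keywords** Multiobjective programming · Benson's problem · Continuous selection · Contractibility

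## 1 Preliminaries

We study the multiobjective problem

$$\min_{x\in X} f(x)=\big(f_1(x),\dots,f_m(x)\big),\qquad\textbf{(MOP)}$$

where $\emptyset\ne X\subseteq\mathbb R^n$, $f:X\to\mathbb R^m$ and $m\ge2$. Vectors are ordered componentwise, and distances are taken in the maximum norm. We write $e^k$ for the $k$-th unit vector, $e$ for the vector of ones, and $y_J=(y_j)_{j\in J}$.

A point $\hat x\in X$ is *efficient* if no $x\in X$ satisfies $f(x)\le f(\hat x)$ and $f(x)\ne f(\hat x)$. Let $X_E$ be the efficient set, $Y=f(X)$ the outcome set, $Y_N=f(X_E)$ the nondominated set, and $A=Y+\mathbb R^m_+$ the *upper image*. The lower sections at $u\in\mathbb R^m$ are

$$S(u)=\{y\in A: y\le u\},\qquad N(u)=\{y\in Y_N: y\le u\}.$$

**Definition 1** [6] An efficient point $\hat x$ is *properly efficient* if, for some $M>0$, the inequality $f_i(\hat x)-f_i(x)\le M\max_j\big(f_j(x)-f_j(\hat x)\big)$ holds for all $i$ and all $x\in X$.

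**Definition 2** An *improvement map* is a map $g:A\to A$ with $g(u)\le u$ for all $u\in A$. An *efficient rule* is an improvement map with values in $Y_N$.

**Definition 3** Objective $k$ is *blocked* at $u\in A$ if $y_k=u_k$ for all $y\in S(u)$. The set of such points $u$ is denoted by $E_k$. We put

$$E_J=\bigcap_{k\in J}E_k,\qquad Z=\bigcap_{k=1}^m cl(E_k).$$

For instance, let $Y=\{(0,1),(1,0)\}$. Then $E_1$ and $E_2$ are the vertical and horizontal parts of a staircase. The corner $(1,1)$ lies in neither set but in the closure of both, and $Z=Y\cup\{(1,1)\}$. For finite $Y$, the points of $Z$ correspond to the characteristic points of orthogonal surfaces studied by Felsner and Kappes [5], whose theory also changes between dimensions three and four.

## 2 Scalarization

For a reference point $u$, Benson's problem [4] is

$$\max\Big\{\sum_{k=1}^m l_k:\ f(x)+l=u,\ \ l\ge0,\ \ x\in X\Big\}.\tag{1}$$

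Let $\beta(u)$ be its optimal value. Benson takes $u=f(x^0)$ with $x^0\in X$. We allow every right-hand side for which (1) is feasible, that is, every $u\in A$.

The following result was proved by Benson for convex problems, and by Soleimani-damaneh and Zamani [14] without convexity. For arbitrary right-hand sides, see [15, Theorem 3.3].

**Theorem A** *If (MOP) has a properly efficient solution, then $\beta(u)<\infty$ for every $u\in A$.*

From now on we assume:

**(H)** The set $A$ is closed, and $\beta(u)<\infty$ for every $u\in A$.

This holds if $X$ is compact and $f$ is continuous. By Theorem A, it also holds if $A$ is closed and a properly efficient solution exists.

Under (H), choosing an optimal outcome of (1) for each $u$ gives an efficient rule. This rule may jump, even in convex problems (Example 1). We ask whether the jumps are due to the method or to the problem: *when does a continuous efficient rule exist?* We also ask when $\beta$ is continuous.

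Moving from $u$ in the direction $-e$ to the boundary of $A$, as in [11], is continuous but guarantees only weak efficiency. Parametric optimization [2] gives sufficient conditions for continuity of the optimal value, such as linear data, or convex data with Slater's condition. In (1), Slater's condition fails on the whole boundary of $A$. Closedness of $Y_N$ is necessary for both of our properties, and it can fail for convex sets in $\mathbb R^3$ [1]. Related conflicts between continuity and efficiency are known for inefficiency indexes [13] and for choices depending on the set $Y$ [8]. Contractibility of $Y_N$ has been proved under convexity-type assumptions [3,12], but a contraction need not respect the order. We know of no earlier necessary and sufficient condition for either property.

We begin with some elementary facts.

**Lemma 1** *Let $u\in A$.*

*(a) The set $S(u)$ is compact and $N(u)\neq\emptyset$. If $u^\nu\to u$ and $y^\nu\in S(u^\nu)$, then $(y^\nu)$ is bounded and its cluster points lie in $S(u)$.*

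*(b) The function $\beta$ is nondecreasing and upper semicontinuous on $A$, and its zero set is $Y_N$.*

*(c) If $u\in E_k$, then $S(u)\subseteq E_k$. Moreover, $\bigcap_k E_k=Y_N$.*

*(d) The set $\{t\ge0:u-te^k\in A\}$ is an interval $[0,t_k]$, and $p_k(u):=u-t_ke^k$ belongs to $E_k$.*

*Proof* Every point of $A$ lies above a point of $Y$. Hence $\beta(u)$ is the supremum of $\sum_k(u_k-y_k)$ over $y\in S(u)$. By (H), $S(u)$ is compact, and every maximizer belongs to $N(u)$. For large $\nu$ we have $y^\nu\in S(u+e)$, which gives the rest of (a).

Applying (a) to maximizers gives upper semicontinuity. The other claims in (b) and (c) hold because $S(y)\subseteq S(u)$ for $y\le u$, and because $S(u)=\{u\}$ exactly when $u\in Y_N$.

The set in (d) is compact by (a), and it is an interval because $A+\mathbb R^m_+=A$. If some $y\in S(p_k(u))$ had $y_k<u_k-t_k$, then $u-(u_k-y_k)e^k\ge y$ would belong to $A$. This contradicts the choice of $t_k$. □

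The first theorem answers the main question. It also measures the inefficiency that continuity forces when the answer is negative.

**Theorem 1** *Assume (H). A continuous efficient rule exists if and only if $Z=Y_N$, that is,*

$$\bigcap_{k=1}^m cl(E_k)=\bigcap_{k=1}^m E_k .$$

*In all cases,*

$$\inf_g\ \sup_{u\in A}\beta(g(u))=\sup_{z\in Z}\beta(z),\tag{2}$$

*where the infimum is over all continuous improvement maps.*

*Proof* Let $g$ be a continuous improvement map. We have $g_k(u)=u_k$ on $E_k$, and hence on $cl(E_k)$. So $g$ fixes every point of $Z$. This proves "$\ge$" in (2). Since $Y_N\subseteq Z$, it also proves that $Z=Y_N$ is necessary.

Now put $d_k(u)=\operatorname{dist}(u,E_k)$ and

$$T(u)=u-\tfrac12\big(d_1(u),\dots,d_m(u)\big).$$

We claim that $T(u)\in A$ for every $u\in A$. Fix $u$, and number the objectives so that $d_1(u)\le\dots\le d_m(u)$. Let

$$w^k=u-\tfrac12\sum_{i\le k}d_i(u)e^i,\qquad k=0,\dots,m.$$

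Suppose that $w^{k-1}\in A$ and $w^k\notin A$. Then $d_k(u)>0$, and $p_k(w^{k-1})$ lies on the segment from $w^{k-1}$ to $w^k$. It is therefore a point of $E_k$ within distance $d_k(u)/2$ of $u$, which is impossible. By induction, $T(u)=w^m\in A$.

Thus $T$ is a continuous improvement map whose fixed point set is exactly $Z$. The iterates $T^j(u)$ decrease and stay in the compact set $S(u)$. Their limit $r(u)$ is fixed by $T$, so $r(u)\in Z$.

Suppose that $Z=Y_N$. Then $r$ is an efficient rule, and we show that it is continuous. Let $u^\nu\to u$ in $A$. By Lemma 1(a), the sequence $r(u^\nu)$ is bounded, and each of its cluster points $y$ lies in $A$. For fixed $j$ we have

$$r(u^\nu)\le T^j(u^\nu)\longrightarrow T^j(u).$$

Hence $y\le T^j(u)$ for all $j$, and so $y\le r(u)$. Since $r(u)$ is nondominated, $y=r(u)$. This proves continuity.

It remains to prove "$\le$" in (2), without assuming $Z=Y_N$. Let $c>\sup_Z\beta$. By upper semicontinuity, the sets

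$$U_j=\{u\in A:\beta(T^j(u))<c\}$$

are open in $A$. They cover $A$, because $\limsup_j\beta(T^j(u))\le\beta(r(u))<c$. Take a locally finite continuous partition of unity $(\theta_j)$ with $\theta_j=0$ outside $U_j$, and set

$$g(u)=\sum_j\theta_j(u)T^j(u).$$

Let $a$ and $b$ be the smallest and largest indices with $\theta_j(u)>0$. Then $T^b(u)\le g(u)\le T^a(u)$. So $g$ is a continuous improvement map, and $\beta(g(u))\le\beta(T^a(u))<c$. □

The proof shows that every iteration of continuous improvement maps stalls at each point of $Z$, while the iteration of $T$ stalls nowhere else. For semialgebraic problems with rational data, the condition $Z=Y_N$ can be decided by quantifier elimination. If $X$ is compact and $f$ is continuous and one-to-one on $X_E$, a continuous efficient rule also gives a continuous choice of efficient decisions, since $X_E$ is then compact and homeomorphic to $Y_N$.

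For at most three objectives, the condition has a purely topological form.

**Theorem 2** *Assume (H) and $m\le3$. The following are equivalent.*

*(i) A continuous efficient rule exists.*

*(ii) The set $Y_N$ is closed, and $N(u)$ is contractible for every $u\in A$.*

*(iii) The set $Y_N$ is closed, and for every $u\in A$ the set $N(u)$ is connected and is not a simple closed curve.*

*Proof* Let $r$ be a continuous efficient rule. Its fixed point set is $Y_N$, which is therefore closed. Also, $r$ retracts $S(u)$ onto $N(u)$, and $S(u)$ is star-shaped about $u$. Thus (i) implies (ii), for any $m$. Clearly (ii) implies (iii).

Assume (iii). If $m=2$, we append an objective that is identically zero, so we may take $m=3$. Suppose that (i) fails. By Theorem 1 and a translation, we may assume that $0\in Z\setminus Y_N$. We show that $N:=N(0)$ is a simple closed curve.

*Step 1: the position of $N$.* No point of $A$ has three negative coordinates, since otherwise a neighborhood of $0$ would miss $E_1$. As $0\notin N$, the set $N$ is covered by the three rays and three faces

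$$R_k=\{-te^k:t>0\},\qquad F_k=\{y:\ y_k=0,\ y_i<0\text{ for }i\ne k\}.$$

Each ray contains at most one point of $N$. For $I\subseteq\{1,2,3\}$ and $\varepsilon\ge0$, let

$$C(I,\varepsilon)=\{y\in Y_N:\ y\le\varepsilon e,\ \ y_i<0\text{ for }i\in I\}.$$

This set is an increasing union of sections $N(v)$, so it is connected or empty.

*Step 2: three limit points.* For each $k$, choose $u^{k,\nu}\in E_k$ tending to $0$, and choose $y^{k,\nu}\in N(u^{k,\nu})$. By Lemma 1(a) and the closedness of $Y_N$, we may assume that $y^{k,\nu}\to a^k\in N$. Since $y^{k,\nu}_k=u^{k,\nu}_k$, we have $a^k_k=0$.

*Step 3: there is a connected set $B\subseteq N\setminus F_3$ containing $a^1$ and $a^2$.* If $N$ misses $F_3$, take $B=N$. Otherwise fix $z\in N\cap F_3$, and let

$$B=\bigcap_{\varepsilon>0}cl\big(C(\{3\},\varepsilon)\big).$$

This is a nested intersection of compact connected sets, so it is connected. It lies in $N$ because $Y_N$ is closed. It misses $F_3$, because a point of $C(\{3\},\varepsilon)$ close to a point of $F_3$ would have three negative coordinates.

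Let $k\in\{1,2\}$ and let $\nu$ be large. If $u^{k,\nu}_3\ge0$, then $z\in S(u^{k,\nu})$ and $z_k<u^{k,\nu}_k$, contrary to $u^{k,\nu}\in E_k$. Hence $y^{k,\nu}_3\le u^{k,\nu}_3<0$. It follows that $a^k\in B$.

*Step 4: $N$ meets all three faces.* By symmetry, it is enough to consider $F_1$. Suppose that $N\cap F_1=\emptyset$. Since $a^1_1=0$, we have $a^1\in R_2\cup R_3$. Interchanging objectives 2 and 3 if necessary, assume that $a^1\in R_2$.

The points of $N$ near $a^1$ lie in $F_1\cup R_2\cup F_3$. The set $B$ of Step 3 misses both of these faces, so $a^1$ is isolated in $B$. As $B$ is connected, $a^2=a^1$. This contradicts $a^2_2=0>a^1_2$.

*Step 5: $N$ is a simple closed curve.* The connected set $C(\{1\},0)$ lies in $F_2\cup R_1\cup F_3$ and meets both faces. Its part in either face is relatively open, and hence is not relatively closed. Therefore $N\cap R_1$ consists of a point $q^1$ that lies in the closures of both $N\cap F_2$ and $N\cap F_3$. We obtain $q^2$ and $q^3$ in the same way.

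Let $\{i,j,k\}=\{1,2,3\}$. The set $N\cap F_k=C(\{i,j\},0)$ is connected, so

$$\Gamma_k:=N\cap\{y_k=0\}=(N\cap F_k)\cup\{q^i,q^j\}$$

is compact and connected. Distinct points of $\Gamma_k$ are incomparable. Hence $y_i$ is one-to-one on $\Gamma_k$, and $y_j$ decreases as $y_i$ increases. Since $q^j$ maximizes $y_i$ and $q^i$ maximizes $y_j$, the set $\Gamma_k$ is an arc with endpoints $q^i$ and $q^j$.

The three arcs cover $N$, and $\Gamma_i\cap\Gamma_j=\{q^k\}$. Thus $N$ is a simple closed curve, contrary to (iii). □

We turn to optimal values. Here we include the hybrid problem of Guddat et al. [7], which weights the slacks in (1) by a vector $\lambda$ with positive components. In terms of outcomes, it reads

$$\beta_\lambda(u)=\max\{\lambda^T(u-y):\ y\in S(u)\}.\tag{3}$$

Thus $\beta_e=\beta$. As in Lemma 1, the optimal solutions lie in $N(u)$, and $\beta_\lambda$ is upper semicontinuous.

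**Theorem 3** *Assume (H), and fix positive weights $\lambda$. The function $\beta_\lambda$ is continuous on $A$ if and only if, for every nonempty $J\subseteq\{1,\dots,m\}$ and every $u\in cl(E_J)$, Problem (3) has an optimal solution $y$ with $y_J=u_J$.*

*Proof* Let $\beta_\lambda$ be continuous, and let $u^\nu\in E_J$ tend to $u$. Optimal solutions $y^\nu$ at $u^\nu$ satisfy $y^\nu_J=u^\nu_J$. Any cluster point $y$ is optimal at $u$ and satisfies $y_J=u_J$.

Conversely, assume the condition, and let $u^\nu\to u$ in $A$. It suffices to find a subsequence along which $\liminf\beta_\lambda(u^\nu)\ge\beta_\lambda(u)$. The compact sets $S(u^\nu)$ eventually lie in $S(u+e)$. Passing to a subsequence, we may assume that they converge in the Hausdorff metric to a compact set $L$. Then $u\in L\subseteq S(u)$.

Let $O$ be the set of optimal solutions at $u$. The set $W=L\cap(O+\mathbb R^m_+)$ is compact and contains $u$. Choose $w\in W$ with the smallest sum of coordinates. We claim that $w\in O$. Put

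$$J=\{k:\ \text{some }y\in O\text{ satisfies }y\le w\text{ and }y_k<w_k\}.$$

The claim is clear if $J=\emptyset$, so let $J\neq\emptyset$.

Take $k\in J$ and any sequence $w^\nu\in S(u^\nu)$ tending to $w$. Then $p_k(w^\nu)\in S(u^\nu)$ also tends to $w$. Indeed, otherwise $w-te^k\in L$ for all small $t>0$. By the definition of $J$, these points would lie in $W$ for small $t$, contrary to the choice of $w$.

Apply the maps $p_k$, $k\in J$, one after another to such a sequence. The resulting points still tend to $w$, and they belong to $E_J$ by Lemma 1(c,d). Hence $w\in cl(E_J)$.

By assumption, Problem (3) at $w$ has an optimal solution $y$ with $y_J=w_J$. Since $S(w)$ is contained in $S(u)$ and meets $O$, we have $y\in O$. The definition of $J$ now gives $y_k=w_k$ for $k\notin J$. Thus $w=y\in O$, as claimed.

Finally, for $w^\nu\in S(u^\nu)$ tending to $w$, we get

$$\beta_\lambda(u^\nu)\ge\lambda^T(u^\nu-w^\nu)\longrightarrow\lambda^T(u-w)=\beta_\lambda(u).\qquad\square$$

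**Corollary 1** *Assume (H). The functions $\beta_\lambda$ are continuous on $A$ for all positive weights if and only if $E_1,\dots,E_m$ are closed. In that case a continuous efficient rule exists.*

*Proof* If the sets are closed, the conditions of Theorems 1 and 3 hold trivially. Suppose that $u\in cl(E_k)\setminus E_k$. Then $u-te^k\in A$ for some $t>0$. Take $\lambda_k=1$ and $\lambda_j=\varepsilon>0$ for $j\ne k$, where $\varepsilon\beta(u)<t$. A point $y\in S(u)$ with $y_k=u_k$ has value at most $\varepsilon\beta(u)$ in (3), so it is not optimal. By Theorem 3, $\beta_\lambda$ is discontinuous. □

This resembles Papadopoulou's characterization of stable convex sets by the closedness of their skeletons [10].

Under generalized convexity, the criterion can be expressed through the *subproblems* obtained by keeping a nonempty subset of the objectives. Recall that a continuous semistrictly quasiconvex function $\varphi$ has convex sublevel sets and satisfies

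$$\varphi(a)<c,\ \ \varphi(b)\le c\quad\Longrightarrow\quad\varphi(\theta a+(1-\theta)b)<c\quad(0<\theta\le1).\tag{4}$$

Continuous convex functions and linear fractional functions with positive denominators are of this kind.

**Corollary 2** *Let $X$ be compact and convex, and let each $f_k$ be continuous and semistrictly quasiconvex. Then all $\beta_\lambda$ are continuous on $A$ if and only if every subproblem, including (MOP) itself, has a closed efficient set. If $m\le3$, the following are equivalent.*

*(i) The set $X_E$ is closed.*

*(ii) Benson's value $\beta(f(x^0))$ is continuous in $x^0\in X$.*

*(iii) All $\beta_\lambda$ are continuous on $A$.*

*(iv) A continuous efficient rule exists.*

*Proof* Let $Y_N^J$ be the nondominated set of the subproblem with objectives $f_J$. By compactness, it is closed exactly when the efficient set of that subproblem is closed. We first prove the following variant of the decomposition of Lowe et al. [9]:

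$$E_k=\bigcup_{J\ni k}\{u\in A:\ u_J\in Y^J_N\}.\tag{5}$$

The inclusion "$\supseteq$" is immediate. Let $u\in E_k$ and $J=\{j:u\in E_j\}$. For each $i\notin J$, some $x\in X$ satisfies $f(x)\le u$ and $f_i(x)<u_i$. Averaging and using (4), we find $\bar x\in X$ with $f_J(\bar x)=u_J$ and $f_i(\bar x)<u_i$ for all $i\notin J$. (If $J$ contains all indices, take any $\bar x$ with $f(\bar x)=u$.)

If some $x$ dominated $\bar x$ in the subproblem, a short step from $\bar x$ toward $x$ would preserve $f\le u$ and give $f_j<u_j$ for some $j\in J$. This is impossible, so $u_J\in Y_N^J$.

By (5), the sets $E_k$ are closed if all $Y_N^J$ are closed. For the converse, choose $c$ with $f\le ce$ on $X$. A vector $a\in\mathbb R^J$ belongs to $Y^J_N$ exactly when its extension by the value $c$ outside $J$ belongs to $E_J$. So $Y_N^J$ is closed if $E_J$ is. Corollary 1 gives the first assertion.

Subproblems with one objective have closed efficient sets. The same is well known for two objectives, and we recall the argument. Let efficient points $x^\nu$ tend to $x$, and suppose that $f_1(x')<f_1(x)$ and $f_2(x')\le f_2(x)$. For large $\nu$, efficiency forces $f_2(x^\nu)<f_2(x')$. By (4), a short step from $x'$ toward one such $x^\nu$ gives a point strictly better than $x$ in both objectives. This point dominates all sufficiently late terms of the sequence, a contradiction.

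Hence, for $m\le3$, (i) implies (iii). In turn, (iii) implies (ii), and it implies (iv) by Corollary 1. Each of (ii) and (iv) implies (i), because $X_E$ is the zero set of $\beta\circ f$ and, for any efficient rule $r$, of $f-r\circ f$. □

The following examples show the limits of these results. They use the function

$$h(s,t)=-3t+\frac{\max\{t,0\}^2}{3+s}+\frac{\max\{-t,0\}^2}{3-s},\qquad(s,t)\in[-1,1]^2 .$$

It is convex, since both fractions are perspectives of convex functions. It is also continuously differentiable, with $\partial_th\le-2$ and $|\partial_sh|\le\frac14$. For $t\ne0$, the unique minimizer of $h(\cdot,t)$ is $s=\operatorname{sgn}t$.

The first example shows that a continuous rule may have to leave the optimal solutions of (1).

*Example 1* Let $X=[-1,1]^2$ and $f(s,t)=(s,\ h(s,t)-s,\ t)$. The second objective strictly decreases in both variables, so $X_E=X$. By Corollary 2, a continuous efficient rule exists and all $\beta_\lambda$ are continuous.

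The sum of the objectives is $h+t$, which strictly decreases in $t$. Hence, at $u=(1,5,t)$ with $0<|t|\le1$, the only optimal decision in (1) is $(\operatorname{sgn}t,t)$. Its outcome tends to $(1,-1,0)$ as $t\downarrow0$ and to $(-1,1,0)$ as $t\uparrow0$. No choice of optimal outcomes of (1) is continuous.

The next example shows that the restriction $m\le3$ is needed in Theorem 2 and Corollary 2.

*Example 2* Let $X=[-1,1]^2$ and $f(s,t)=(s,\,-s,\ t,\ h(s,t))$. Again $X_E=X$, so $Y_N$ is compact. For $u\in A$, the section $N(u)$ is homeomorphic to the convex set $\{x\in X:f(x)\le u\}$, and hence is contractible. For $0<|t|\le1$, put

$$u^t=\big(1,\,1,\,t,\,h(\operatorname{sgn}t,t)\big).$$

The only decision with $f(x)\le u^t$ is $(\operatorname{sgn}t,t)$. As $t\to0$, the points $u^t$ tend to $\bar u=(1,1,0,0)$, while the forced outcomes have the one-sided limits $(1,-1,0,0)$ and $(-1,1,0,0)$. So no continuous efficient rule exists.

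Moreover, $\beta_\lambda(u^t)$ equals $2\lambda_2$ for $t>0$ and $2\lambda_1$ for $t<0$. Thus $\beta_\lambda$ is discontinuous if $\lambda_1\ne\lambda_2$.

If $\lambda_1=\lambda_2$, then $\beta_\lambda$ is continuous. To see this, note that the subproblems omitting $f_4$, $f_3$, $f_2$ and $f_1$ have the respective efficient sets

$$\{t=-1\},\qquad\{t=1\},\qquad\{t>0\}\cup\{s=-1\},\qquad\{t<0\}\cup\{s=1\}.$$

By (5), every $u\in cl(E_J)\setminus E_J$ therefore has $u_3=u_4=0$. At such a point all feasible decisions have $t=0$, so every point of $N(u)$ is optimal in (3). Take $u^\nu\in E_J$ tending to $u$, and $y^\nu\in N(u^\nu)$. A cluster point $y$ of $(y^\nu)$ lies in $N(u)$ and satisfies $y_J=u_J$. Theorem 3 now gives continuity.

Thus a continuous Benson value does not imply the existence of a continuous rule. The reverse implication fails too.

*Example 3* Restrict Example 2 to $t\ge0$. Then $f_2$ and $f_4$ are nonincreasing in both variables, so

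$$r(u)=f\big(\min\{u_1,1\},\ \min\{u_3,1\}\big)$$

is a continuous efficient rule. For $\lambda=(2,1,1,1)$ we have $\beta_\lambda(u^t)=2$ for $t>0$, whereas $\beta_\lambda(\bar u)=4$. Replacing $f_1$ by $2f_1$ gives a convex problem with a continuous efficient rule and a discontinuous Benson value.

In each example, one may replace $X$ by the compact convex set $\{y\in A:y\le5e\}$ and $f$ by the identity. This leaves $A$ unchanged and makes the reference points at which the jumps occur feasible. All three phenomena therefore arise with linear objectives and with Benson's original choice $u=f(x^0)$.
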